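# CONFIDENCE BANDS IN WICKSELL'S PROBLEM FOR NEARLY SPHERICAL PARTICLES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The existing confidence bands in Wicksell's problem require all particles to be exact balls. We determine what can be achieved when isotropically oriented particles are only known to lie within a small relative distance $\varepsilon$ of balls. Their shapes are otherwise arbitrary and may depend on their sizes. The sizes are bounded away from zero and infinity and have a $\beta$-Hölder density. With $n$ independent, exactly measured section profiles, the smallest width of an honest confidence band for this density on an interior interval is of the order $(\log n/n)^{\beta/(2\beta+2)}+\varepsilon^{3\beta/(\beta+3)}$. If only the areas of the profiles are used, the second term grows to $\varepsilon^{2\beta/(\beta+2)}$. The optimal band is built from a new explicit unfolding formula, in which the outlines of the profiles remove the second-order effect of asphericity.

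*Key words and phrases:* Abel integral equation, Blaschke–Petkantschin formula, honest confidence band, minimax rate, model misspecification, stereology.

## 1. Introduction

Particles are scattered through an opaque material, and only their intersections with a plane can be seen. Wicksell (1925) showed how to recover their size distribution when they are balls. If $f$ is the density of the squared radii of the balls, the squared radii of the observed circles have the density

$$g(y)=\frac1{m^\circ}\int_0^\infty f(y+p^2)\,dp,\quad y>0,\qquad m^\circ=\int x^{1/2}f(x)\,dx. \tag{1.1}$$

Taylor (1983) and Hall and Smith (1988) inverted (1.1) with kernel methods, and Wojdyła and Szkutnik (2018) constructed asymptotic confidence bands around that estimator. Wojdyła (2021) added bootstrap bands, and Ćmiel, Szkutnik and Wojdyła (2018) treated linear sections. All these results assume exact balls.

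Cells, pores and inclusions are at best approximately round. In practice, each profile is replaced with a disc of the same area and (1.1) is used anyway. The resulting model error is amplified by the inversion, and the bands do not account for it.

Nor can the shape assumption simply be dropped. Wicksell (1926) already considered ellipsoids, and Cruz-Orive (1976) showed that the problem is indeterminate for mixtures of prolate and oblate spheroids. Without shape assumptions, one can estimate certain moments of the particle volume (Jensen and Gundersen (1985)) or select a distribution by maximum entropy (Keith and Gay (2000)). For particles that share one known convex shape, van der Jagt, Jongbloed and Vittorietti (2024) proved identifiability and consistency results. Kötzer (2006) gives a survey. None of these results says how accurately the size density can be recovered when the shapes are unknown and variable, but close to a ball. This paper answers that question.

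To state it precisely, let a particle be a compact set $B\subset\mathbb R^3$, and let its *size* $X$ be the squared radius of the ball with the same volume. We call $B$ *$\varepsilon$-spherical* if, for a suitable choice of the origin,

$$\{z:|z|^2\le(1-\varepsilon)X\}\subset B\subset\{z:|z|^2\le(1+\varepsilon)X\}. \tag{1.2}$$

Neither convexity nor smoothness is required. A *population* is a probability distribution $\mu$ of particles positioned as in (1.2), and $f$ is the density of $X$ under $\mu$.

Let $R$ be a uniformly distributed rotation. The profile at distance $p>0$ from the origin is $C=\{w\in\mathbb R^2:R(w,p)\in B\}$, and $|C|$ is its area. For a function $\Phi$ of the congruence class of $C$, put

$$\langle\Phi\rangle_B=\int_0^\infty E\big[\Phi(C)\,1\{|C|>0\}\big]\,dp.$$

We observe, up to congruence, independent profiles $C_1,\dots,C_n$ with

$$E\Phi(C_i)=\frac1m\int\langle\Phi\rangle_B\,\mu(dB),\qquad m=\int\langle1\rangle_B\,\mu(dB). \tag{1.3}$$

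This is the usual law of a typical profile of a stationary isotropic particle system (see Chiu et al. (2013, Chap. 10)). For balls, it reduces to (1.1).

Suppose that the sizes lie in a compact subinterval of $(0,\infty)$, that $f$ is $\beta$-Hölder, and that $\varepsilon$ is small. We prove that the optimal width of a band on an interior interval, valid for all such populations, is of the order

$$\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+2)}+\varepsilon^{k\beta/(\beta+k)},$$

where $k=2$ if only the areas are used, and $k=3$ if the whole profiles are used. Thus, every method based on equivalent discs loses information, and an explicit correction recovers all of it in the sense of rates. We also show when the band of Wojdyła and Szkutnik (2018) keeps its limiting coverage after its centre is corrected.

Our correction uses the Blaschke–Petkantschin formula, which also underlies the moment estimators of Jensen and Gundersen (1985). Removing a small contamination by a Taylor expansion is an idea known from deconvolution (Carroll and Hall (2004)). Here, however, the moments of the contamination are unknown and vary between particles, so they must be read from the profiles themselves. The lower bound for $k=3$ uses the determinant identity of Cayley and Gårding (1948) to build populations of ellipsoids with exactly the same sections.

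The estimator, the assumptions and the results are given in Sections 2.1, 2.2 and 2.3. Section 3 comments on their use and limitations. The proofs are in the Appendix.

## 2. Confidence Bands

Fix $0<x_0<a<b<1$. The sizes lie in $[x_0,1]$, the bands are constructed on $[a,b]$, and $\|\cdot\|$ is the sup-norm on $[a,b]$.

### 2.1. Central estimator

For functions that vanish on the negative half-line, define

$$Au(x)=\int_0^\infty u(x-p^2)\,dp,\qquad Hu=\frac4\pi Au'. \tag{2.1}$$

Polar coordinates give $A^2u(x)=(\pi/4)\int_{-\infty}^xu$. Hence $A$ is injective on continuous functions, and $AHu=u$ for smooth $u$. Also, $H$ commutes with differentiation.

Let $\psi$ be smooth and zero on $(-\infty,x_0/2]$, and write $Y=|C|/\pi$. For a ball, $\langle H\psi(Y)\rangle_B=\psi(X)$, which is the classical unfolding formula. To correct it, put

$$\omega(t)=\frac{\psi'(t)}{4t},\qquad \lambda(t)=\frac{\psi''(t)}{2t}-\frac{\psi'(t)}{4t^2},$$

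$$F_y(q)=\lambda(y-q^2)+2q\int_0^q\lambda'(y-z^2)\,dz,\qquad W_y(w,w')=|w-w'|\,F_y\{q(w,w')\},$$

where $q(w,w')$ is the distance from the origin of $\mathbb R^2$ to the line through $w$ and $w'$. Let $c$ be the centroid of $C$. The function

$$D(w)=1_C(w+c)-1\{|w|^2\le Y\}$$

is the difference between the centred profile and its equivalent disc. The corrected formula is

$$T\psi(C)=H\psi(Y)+\frac{2H\omega(Y)}{\pi}\int|w|^2D(w)\,dw+\frac1{\pi^2}\iint W_Y(w,w')D(w)D(w')\,dw\,dw'. \tag{2.2}$$

It depends only on the congruence class of $C$ and does not involve $\varepsilon$. Both corrections vanish when $C$ is a disc.

With a kernel $K_0$ and a bandwidth $h$, let $\psi_x(t)=h^{-1}K_0\{(x-t)/h\}$. Let $\chi$ be a smooth cutoff equal to one on $[x_0,1]$. The corrected and the uncorrected estimators are

$$\hat f_n(x)=\frac{\sum_{i=1}^nT\psi_x(C_i)}{\sum_{i=1}^nT\chi(C_i)},\qquad \tilde f_n(x)=\frac{\sum_{i=1}^nH\psi_x(Y_i)}{\sum_{i=1}^nH\chi(Y_i)}, \tag{2.3}$$

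with the value zero if the denominator vanishes. For comparison, the estimator of Taylor (1983) and Hall and Smith (1988), computed from a sample $Y_1^\circ,\dots,Y_n^\circ$ from $g$ with known $m^\circ$, is

$$f_n^\circ(x)=\frac{m^\circ}{n}\sum_{i=1}^nH\psi_x(Y_i^\circ).$$

### 2.2. Assumptions

Fix $\beta>0$ and $L>1/(1-x_0)$. With $r=\lceil\beta\rceil-1$, the $\beta$-Hölder norm of $f$ is $\max_{j\le r}\sup|f^{(j)}|$ plus the Hölder constant of $f^{(r)}$ with exponent $\beta-r$.

Assumptions on the kernel:

(1a) $K_0$ is infinitely differentiable and supported in $[-1,1]$. Its integral is one, and its moments of orders $1,\dots,r$ vanish.

(1b) $\chi$ is infinitely differentiable, equals one on $[x_0,1]$, and vanishes outside $[x_0/2,2]$.

Assumptions on the problem:

(2a) All particles are $\varepsilon$-spherical.

(2b) The density $f$ vanishes outside $[x_0,1]$, and its $\beta$-Hölder norm on $[x_0,1]$ is at most $L$.

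The class of populations satisfying (2a) and (2b) is denoted by $\mathcal P_\varepsilon$. Nothing is assumed about the dependence between size and shape.

### 2.3. Main results

We begin with the accuracy of (2.2). Fix numbers $M_0,M_1,\dots$. A smooth function $\psi$ is a *test function at scale* $h\in(0,1]$ if it vanishes outside an interval $[x-h,x+h]\subset[x_0/2,2]$ and $|\psi^{(j)}|\le M_jh^{-j-1}$ for all $j\ge0$.

**Theorem 1.** *Let $\gamma>0$. There are $\varepsilon_0>0$ and $M<\infty$, depending only on $x_0$, $\gamma$ and $(M_j)$, with the following property. Let $\psi$ be a test function at scale $h$, and let $\varepsilon\le\min\{\varepsilon_0,h^{1+\gamma}\}$. Then, for every population of $\varepsilon$-spherical particles with a bounded size density $f$ supported in $[x_0,1]$,*

$$\Big|m\,E\,T\psi(C_1)-\int\psi f\Big|\le M\Big(\frac\varepsilon h\Big)^3\sup f,\qquad \Big|m\,E\,H\psi(Y_1)-\int\psi f\Big|\le M\Big(\frac\varepsilon h\Big)^2\sup f.$$

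Fix $\alpha\in(0,1/2)$. A band $[l_n,u_n]$ is *honest* over $\mathcal P_\varepsilon$ if, under every $\mu\in\mathcal P_\varepsilon$, it contains $f$ on the whole of $[a,b]$ with probability at least $1-\alpha$. Let

$$w_n^{\rm prof}(\varepsilon)=\inf\ \sup_{\mu\in\mathcal P_\varepsilon}E_\mu\|u_n-l_n\|,$$

where the infimum is over all honest bands based on $C_1,\dots,C_n$. Define $w_n^{\rm area}(\varepsilon)$ in the same way, using only bands based on $Y_1,\dots,Y_n$.

**Theorem 2.** *There are $\varepsilon_0>0$ and $n_0$ such that, for all $n\ge n_0$ and $0\le\varepsilon\le\varepsilon_0$,*

$$w_n^{\rm prof}(\varepsilon)\asymp\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+2)}+\varepsilon^{3\beta/(\beta+3)}, \tag{2.4}$$

$$w_n^{\rm area}(\varepsilon)\asymp\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+2)}+\varepsilon^{2\beta/(\beta+2)}. \tag{2.5}$$

*Here $\varepsilon_0$, $n_0$ and the implied constants depend only on $\alpha,\beta,L,x_0,a,b$. Under* (1a) *and* (1b)*, the two rates are attained by bands of constant width around $\hat f_n$ and $\tilde f_n$, respectively, with*

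$$h=\max\Big\{\Big(\frac{\log n}{n}\Big)^{1/(2\beta+2)},\ \varepsilon^{k/(\beta+k)}\Big\}, \tag{2.6}$$

*where $k=3$ for $\hat f_n$ and $k=2$ for $\tilde f_n$. The lower bounds remain true if all particles are required to be ellipsoids.*

The terms in $\varepsilon$ are limits of identification. The proof gives two populations whose data have exactly the same law and whose size densities differ by these amounts.

The bands of Theorem 2 use the values of $\varepsilon$, $\beta$ and $L$. Asymptotic bands can be obtained by undersmoothing instead. For balls, Wojdyła and Szkutnik (2018), following Bickel and Rosenblatt (1973), derive theirs from the limit law of

$$\{2\log(1/h)\}^{1/2}\Big(\Big\|\frac{f_n^\circ-f}{s_n}\Big\|-d_n\Big), \tag{2.7}$$

where $s_n$ is a constant multiple of $m^\circ g^{1/2}/(n^{1/2}h)$ and $d_n$ is a centring sequence.

**Corollary 1.** *Assume* (1a) *and* (1b)*, and let $h=n^{-\eta}$ with $0<\eta<1/2$. For each $n$, let the population belong to $\mathcal P_{\varepsilon_n}$ and have the same size density $f$. If*

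$$n\varepsilon_n^6h^{-4}\log n\to0,$$

*then the profiles can be coupled with a sample from $g$ in such a way that*

$$\|\hat f_n-f_n^\circ\|=o_p\{(nh^2\log n)^{-1/2}\}.$$

*In particular, if $g$ is bounded away from zero on $[a,b]$ and* (2.7) *converges in distribution, then it has the same limit with $\hat f_n$ in place of $f_n^\circ$. The same statements hold for $\tilde f_n$ if $n\varepsilon_n^4h^{-2}\log n\to0$.*

## 3. Implementation and Limitations

Formula (2.2) needs the area and the centroid of each profile, and two integrals over the region where the profile differs from its equivalent disc.

To use Corollary 1, the factors $m^\circ$ and $g$ in $s_n$ must be estimated with errors $o_p(1/\log n)$. For $m^\circ$, one can take $\hat m=n/\sum_iT\chi(C_i)$, whose error is $O_p(\varepsilon_n+n^{-1/2})$. For $g$, one can apply an ordinary kernel estimator to $Y_1,\dots,Y_n$, with a compactly supported Lipschitz kernel and bandwidth $(\log n)^{-3}$. This suffices because $g$ is $1/2$-Hölder and the coupling in Section A.4 has $E|Y_i-Y_i^\circ|=O(\varepsilon_n)$.

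By Theorem 2, the rate for exact balls survives precisely when

$$\varepsilon=O\{(\log n/n)^{(\beta+3)/(6\beta+6)}\}.$$

With areas alone, the exponent is $(\beta+2)/(4\beta+4)$. As $\beta$ grows, these exponents tend to $1/6$ and $1/4$.

The number of particles per unit volume is the number of profiles per unit area divided by $2m$. Theorem 1 with $\psi=\chi$ shows that $1/\hat m$ estimates $1/m$ with a bias $O(\varepsilon^3)$. This order cannot be improved; see the end of Section A.5.

We do not determine the optimal constants in Theorem 2, and we do not address adaptation to an unknown $\varepsilon$ or $\beta$. The profiles are assumed to be independent and measured without error. Finite-sample performance has not been studied numerically.

## Appendix: Proofs

The constants in $\lesssim$ and $O(\cdot)$ depend only on the fixed parameters. We decrease $\varepsilon_0$ whenever needed; in particular, $\varepsilon\le x_0/8$. The plane $\mathbb R^2$ is identified with $\mathbb C$. In Sections A.1–A.3, $\psi$ is a test function supported in $[x-h,x+h]$, and $\varepsilon\le h^{1+\gamma}\le h$.

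### A.1. Properties of the kernel $W$

Put

$$\ell(y)=h+|y-x|,\qquad \Lambda(y)=h^{-3}\ell(y)^{-1/2}.$$

Both functions change by at most a factor of two when $y$ moves by at most $h$.

Say that a smooth function $u$ has *order* $k$ if it vanishes outside $[x-h,x+h]$ and $|u^{(j)}|\lesssim h^{-k-j-1}$ for each $j$. The functions $\psi$, $\omega$ and $\lambda$ have orders $0$, $1$ and $2$. If $u$ has order $k$, then

$$|Hu^{(j)}(y)|\lesssim h^{-k}\ell(y)^{-j-3/2}. \tag{A.1}$$

For $y\le x+2h$, this follows directly from (2.1). For larger $y$, differentiate $Hu(y)=-\pi^{-1}\int u(t)(y-t)^{-3/2}dt$.

The set of $z\ge0$ with $|y-z^2-x|\le h$ has length $O\{h\ell(y)^{-1/2}\}$, and $|\lambda'|\lesssim h^{-4}$. Hence

$$A|\lambda'|(y)\lesssim\Lambda(y). \tag{A.2}$$

**Lemma 1.** (i) *For all $X$ and all $p_0>0$,*

$$\frac2\pi\int_0^{p_0}\frac{F_{X-p^2}\big(\sqrt{p_0^2-p^2}\big)}{\sqrt{p_0^2-p^2}}\,dp=\lambda(X).$$

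(ii) *Let $\kappa_k(y)$ be the Fourier coefficients of $\varphi\mapsto W_y(\sqrt y,\sqrt y\,e^{i\varphi})$. Then $\kappa_0=H\psi''/2-H\omega$ and $\kappa_{\pm1}=-H\omega$.*

(iii) *On $\{|w|,|w'|\le2\}$, the function $W_y$ and its Lipschitz constant are $O\{\Lambda(y)\}$.*

(iv) *The function $r_y(q)=F_y(q)-(\pi/2)\,q\,H\lambda(y)$ satisfies $\int_0^\infty|\partial_yr_y(q)|\,dq\lesssim\Lambda(y)$.*

*Proof.* (i) By the definition of $F$, the left side equals

$$\lambda(X-p_0^2)+\frac4\pi\iint_{p,z>0,\ p^2+z^2<p_0^2}\lambda'(X-p^2-z^2)\,dz\,dp.$$

In polar coordinates, this is $\lambda(X)$.

(ii) Put $t=y\sin^2(\varphi/2)$ for $0<\varphi<\pi$. On the circle of squared radius $y$, one has $|w-w'|=2\sqrt t$, $q=\sqrt{y-t}$ and $d\varphi=dt/\sqrt{t(y-t)}$. Take $y=X-p^2$, change the order of integration, and use (i) with $p_0^2=X-t$. For $j=0,1$, this gives

$$\int_0^{\sqrt X}\frac1\pi\int_0^\pi W_y(\sqrt y,\sqrt y\,e^{i\varphi})\,t^j\,d\varphi\,dp=\lambda(X)\int_0^Xt^j\,dt.$$

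Since $t=y(1-\cos\varphi)/2$, we obtain

$$A\kappa_0(X)=X\lambda(X)=\psi''(X)/2-\omega(X),\qquad A[y(\kappa_0-\kappa_1)](X)=X^2\lambda(X).$$

Integration by parts gives $\int_0^\infty p^2H\psi''(X-p^2)\,dp=\psi'(X)/2$. Therefore

$$A[yH\psi''](X)=X\psi''(X)-\psi'(X)/2=2X^2\lambda(X).$$

Both claims now follow from the injectivity of $A$.

(iii) We have $F_y(0)=\lambda(y)$ and $F_y'(q)=2\int_0^q\lambda'(y-z^2)\,dz$. By (A.2), both $F_y$ and $F_y'$ are $O\{\Lambda(y)\}$ on $[0,2]$. Consider two pairs of points, with distances $d_1,d_2$ and values $q_1,q_2\le2$ of $q$. Then

$$|d_1F_y(q_1)-d_2F_y(q_2)|\lesssim\Lambda(y)\big(|d_1-d_2|+d_2|q_1-q_2|\big)\lesssim\Lambda(y)\big(|d_1-d_2|+|d_1q_1-d_2q_2|\big).$$

It remains to note that $|w-w'|\,q(w,w')=|\det(w,w')|$ is Lipschitz on bounded sets.

(iv) By (2.1) and integration by parts,

$$r_y(q)=\lambda(y-q^2)-2q\int_q^\infty\lambda'(y-z^2)\,dz=q\int_q^\infty\frac{\lambda(y-z^2)}{z^2}\,dz.$$

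Hence $\int_0^\infty|\partial_yr_y(q)|\,dq\le A|\lambda'|(y)/2$, and (A.2) applies. ∎

### A.2. Expansion for a single profile

Fix an $\varepsilon$-spherical particle $B$ of size $X\in[x_0,1]$, and let

$$\Delta(z)=1_B(z)-1\{|z|^2\le X\}.$$

This function vanishes unless $\big||z|^2-X\big|\le\varepsilon$, and $\int\Delta=0$ by the definition of $X$.

For given $R$ and $p$, put $Y^\circ=X-p^2$ and $\sigma(dw)=\pi^{-1}\Delta\{R(w,p)\}\,dw$. If $Y^\circ<x_0/4$, then $Y<x_0/2$ and all terms of (2.2) vanish. We may therefore restrict $p$ to the interval

$$I=\{p\ge0:X-p^2\ge x_0/4\}.$$

Let $\sigma_0$ be the radial projection of $\sigma$ onto the circle $|w|^2=Y^\circ$. Its density with respect to $d\varphi/2\pi$ is

$$v(\varphi)=\int_{X-\varepsilon}^{X+\varepsilon}\Delta\big\{R\big(\sqrt{s-p^2}\,e^{i\varphi},p\big)\big\}\,ds,\qquad |v|\le\varepsilon. \tag{A.3}$$

Denote the Fourier coefficients of $v$ by $v_k$, and put

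$$\delta=v_0=Y-Y^\circ,\qquad J=2\int(|w|^2-Y^\circ)\,\sigma(dw),\qquad U=Y^\circ\sum_{k\ {\rm even},\ k\ne0}\frac{|v_k|^2}{1-k^2}.$$

Then $|\delta|\le\varepsilon$, while $J$ and $U$ are $O(\varepsilon^2)$. For a signed measure $\tau$, write $\mathcal W_y(\tau)=\iint W_y\,d\tau\,d\tau$. Fix an integer $N\ge3+1/\gamma$.

**Lemma 2.** *For $p\in I$, with all functions of the form $Hu$ evaluated at $Y^\circ$,*

$$\begin{aligned}T\psi(C)={}&H\psi+\delta H\psi'+JH\omega+\mathcal W_{Y^\circ}(\sigma)\\&+\sum_{j=3}^{N-1}\Big\{\frac{\delta^j}{j!}H\psi^{(j)}+\frac{\delta^{j-2}U}{(j-2)!}H\lambda^{(j-2)}\Big\}+O\{\varepsilon^3\Lambda(Y^\circ)\}.\end{aligned} \tag{A.4}$$

*Proof.* Write $\approx$ for equality up to $O\{\varepsilon^3\Lambda(Y^\circ)\}$. The centroid satisfies $Yc=\int w\,\sigma(dw)$, so that

$$c=\overline{v_1}/\sqrt{Y^\circ}+O(\varepsilon^2).$$

Next,

$$\frac2\pi\int|w|^2D(w)\,dw=\frac2\pi\int_C|w|^2dw-2Y|c|^2-Y^2=J-\delta^2-2Y|c|^2.$$

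By (A.1), $H\omega$ and $H\omega'$ are $O(\Lambda)$. The second term of (2.2) is therefore

$$\approx(J-\delta^2-2|v_1|^2)\,H\omega(Y^\circ). \tag{A.5}$$

For the third term, consider measures of total variation $O(\varepsilon)$ and values $y$ with $|y-Y^\circ|\le\varepsilon$. By Lemma 1(iii), each of the following operations changes $\mathcal W_y$ by $O\{\varepsilon^3\Lambda(Y^\circ)\}$: moving the mass by distances $O(\varepsilon)$, and adding a measure of total variation $O(\varepsilon^2)$.

Translation by $c$ turns $\pi^{-1}D(w)\,dw$ into $\sigma-\sigma'$, where

$$\sigma'(dw)=\pi^{-1}\big[1\{|w-c|^2\le Y\}-1\{|w|^2\le Y^\circ\}\big]\,dw.$$

The circle $|w-c|^2=Y$ has the polar equation $|w|^2=Y^\circ+v_0+2\,{\rm Re}(v_1e^{i\varphi})+O(\varepsilon^2)$. The radial projection of $\sigma'$ thus has the density $v_0+2\,{\rm Re}(v_1e^{i\varphi})+O(\varepsilon^2)$. It follows that the third term of (2.2) is $\approx\mathcal W_Y(\tau)$, where $\tau$ is the measure on $|w|^2=Y^\circ$ with density

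$$v(\varphi)-v_0-2\,{\rm Re}(v_1e^{i\varphi})=O(\varepsilon).$$

For two points of that circle at angle $\varphi$, one has $|w-w'|\,q=Y^\circ|\sin\varphi|$ and $|w-w'|\,d\varphi=4|dq|$. Also,

$$\frac\pi2|\sin\varphi|=\sum_{k\ \rm even}\frac{e^{ik\varphi}}{1-k^2}.$$

Split $F_y$ as in Lemma 1(iv). The part $r_y$ contributes $O\{\varepsilon^2|\delta|\Lambda(Y^\circ)\}$ to the change of $\mathcal W_y(\tau)$ between $y=Y^\circ$ and $y=Y$. Hence

$$\mathcal W_Y(\tau)\approx\mathcal W_{Y^\circ}(\tau)+\{H\lambda(Y)-H\lambda(Y^\circ)\}\,U. \tag{A.6}$$

By Parseval's identity, with $\kappa_k=\kappa_k(Y^\circ)$,

$$\mathcal W_{Y^\circ}(\tau)=\mathcal W_{Y^\circ}(\sigma_0)-\kappa_0\delta^2-2\kappa_1|v_1|^2\approx\mathcal W_{Y^\circ}(\sigma)-\kappa_0\delta^2-2\kappa_1|v_1|^2. \tag{A.7}$$

Finally, expand $H\psi(Y)$ about $Y^\circ$ to order $N-1$, and $H\lambda(Y)$ in (A.6) to order $N-3$. By (A.1), both remainders contribute $O\{\varepsilon^Nh^{-N-1}\ell(Y^\circ)^{-1/2}\}$. This is $\approx0$, because $(\varepsilon/h)^{N-3}\le h$.

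In the sum of all these expressions, $\delta^2$ has the coefficient $H\psi''/2-H\omega-\kappa_0$, and $|v_1|^2$ has the coefficient $-2H\omega-2\kappa_1$. Both vanish by Lemma 1(ii), which leaves (A.4). ∎

Bounding the sum in (A.4) by absolute values would lose a factor $h^{-1/2}$. We avoid this loss by showing that, after averaging over rotations, the profiles of even a rough particle vary regularly with $p$.

**Lemma 3.** *For $p,p'\in I$ and all integers $k$,*

$$E|v_k(p)-v_k(p')|^2\lesssim\varepsilon^2(1+k^2)|p-p'|.$$

*Consequently, for $2\le j<N$, the functions $Z(p)=E\delta^j$ and $Z(p)=E(\delta^{j-2}U)$ satisfy*

$$|Z(p)|\lesssim\varepsilon^j,\qquad |Z(p)-Z(p')|\lesssim\varepsilon^j|p-p'|^{1/2}. \tag{A.8}$$

*Proof.* We may take $k\ge0$. Let $u$ be square integrable on the unit sphere with the uniform probability measure, and let $u^{[\nu]}$ be its spherical harmonic component of degree $\nu$. Let $u_k(\theta)$ be the $k$th Fourier coefficient of $u\circ R$ on the circle of colatitude $\theta$. The Schur orthogonality relations give

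$$E|u_k(\theta)-u_k(\theta')|^2=\sum_{\nu\ge k}\|u^{[\nu]}\|_2^2\,|d_{\nu k}(\theta)-d_{\nu k}(\theta')|^2, \tag{A.9}$$

where $d_{\nu k}(\theta)=\{(\nu-k)!/(\nu+k)!\}^{1/2}P_\nu^k(\cos\theta)$ is the normalized associated Legendre function. This is immediate for finite expansions. It extends to all $u$ because $E|u_k(\theta)|^2\le\|u\|_2^2$.

We claim that, on an interval where $\sin\theta$ is bounded away from zero,

$$|d_{\nu k}(\theta)-d_{\nu k}(\theta')|^2\lesssim(1+k^2)|\theta-\theta'|, \tag{A.10}$$

uniformly in $\nu$ and $k$. The function $d_{\nu k}$ is a trigonometric polynomial of degree at most $\nu$, bounded by one. By Bernstein's inequality for such polynomials, the left side is at most $2\nu|\theta-\theta'|$. This settles the case $\nu\le k^2+1$.

For larger $\nu$, use Laplace's integral (Whittaker and Watson (1927, Sec. 15.61)). Up to a constant factor of modulus one,

$$d_{\nu k}(\theta)=\frac{\{(\nu+k)!(\nu-k)!\}^{1/2}}{\nu!}\,\frac1\pi\int_0^\pi(\cos\theta+i\sin\theta\cos t)^\nu\cos kt\,dt.$$

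The ratio of factorials is at most $\exp[k^2/\{2(\nu-k+1)\}]\le e$. Moreover, $|\cos\theta+i\sin\theta\cos t|^2=1-\sin^2\theta\sin^2t$. Thus $|d_{\nu k}|\lesssim\nu^{-1/2}$ and $|d_{\nu k}'|\lesssim\nu^{1/2}$. Multiplying the two resulting bounds for the increment proves (A.10).

Apply (A.9) and (A.10) to $u=\Delta(\sqrt s\,\cdot)$ at the colatitudes $\theta=\arccos(p/\sqrt s)$. For $p\in I$ and $|s-X|\le\varepsilon$, these are Lipschitz in $p$ and their sines are bounded away from zero. Integration over $s$ in (A.3), with Minkowski's inequality, gives the first assertion.

In particular, $E|\delta(p)-\delta(p')|\lesssim\varepsilon|p-p'|^{1/2}$. Since $\sum_k|v_k|^2\le\varepsilon^2$, the Cauchy–Schwarz inequality also gives

$$E|U(p)-U(p')|\lesssim\varepsilon^2|p-p'|+\varepsilon\Big\{\sum_{k\ne0}k^{-4}E|v_k(p)-v_k(p')|^2\Big\}^{1/2}\lesssim\varepsilon^2|p-p'|^{1/2}.$$

Together with $|\delta|\le\varepsilon$ and $|U|\lesssim\varepsilon^2$, these bounds imply (A.8). ∎

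### A.3. Proof of Theorem 1

We take expectations in (A.4) and integrate over $p\in I$. All explicit terms vanish for $Y^\circ\le x_0/2$, so for them the range may be extended to $(0,\infty)$. Each error will be bounded by a function of $X$ alone. By (1.3), it then suffices to integrate these bounds over $X\in[x_0,1]$.

*The first three terms.* Let $\bar\Delta(s)$ be the mean of $\Delta$ over the sphere $|z|^2=s$. For $p\in I$, the expectations

$$E\delta=\int\bar\Delta(s)\,ds,\qquad EJ=2\int(s-X)\bar\Delta(s)\,ds$$

do not depend on $p$. Since $AH$ is the identity, the three terms contribute

$$\psi(X)+\psi'(X)\int\Big(1+\frac{s-X}{2X}\Big)\bar\Delta(s)\,ds.$$

The expression in parentheses is $\sqrt{s/X}+O(\varepsilon^2)$, and $\int\sqrt s\,\bar\Delta(s)\,ds=0$ because $\int\Delta=0$. The contribution is thus $\psi(X)+O\{\varepsilon^3|\psi'(X)|\}$, and the error integrates to $O(\varepsilon^3/h)$. The same constraint shows that $E\delta=O(\varepsilon^2)$.

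*The fourth term.* Let $P=R(\mathbb R^2\times\{p\})$. We use the following form of the Blaschke–Petkantschin formula (Schneider and Weil (2008, Secs. 7.1–7.2)). If $G(z,z',P)$ is bounded, measurable and has bounded support in $(z,z')$, then

$$\int_0^\infty E\int_P\int_PG(z,z',P)\,|z-z'|\,dz\,dz'\,dp={\rm const}\cdot\int_{\mathbb R^3}\int_{\mathbb R^3}\bar G(z,z')\,dz\,dz'.$$

Here $\bar G$ is the mean of $G$ over a plane rotated uniformly about the line through $z$ and $z'$.

Take $G=\Delta(z)\Delta(z')F_{X-p^2}(q)$, where $q$ is the distance from that line to the point of $P$ nearest the origin. If the line is at distance $p_0$ from the origin, then $p=p_0|\cos\vartheta|$ with $\vartheta$ uniform, and $q^2=p_0^2-p^2$. Lemma 1(i) gives $\bar G=\lambda(X)\Delta(z)\Delta(z')$. Therefore

$$\int_0^\infty E\,\mathcal W_{X-p^2}(\sigma)\,dp={\rm const}\cdot\lambda(X)\Big(\int\Delta\Big)^2=0.$$

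*The sum.* Each term contributes a constant multiple of

$$\int_IHu'(X-p^2)\,Z(p)\,dp, \tag{A.11}$$

where $u$ has order $j-1$ and $Z$ satisfies (A.8). Let $p_*=\max\{X-x,0\}^{1/2}$. Then $p_*\in I$ and $|p-p_*|\le\ell(X-p^2)/p$.

If $Z(p)$ is replaced with $Z(p_*)$, the integral becomes exactly $Z(p_*)u'(X)$. By (A.1) and (A.8), the absolute value of (A.11) is therefore

$$\lesssim\varepsilon^j|u'(X)|+\varepsilon^jh^{1-j}\int_0^1\ell(X-p^2)^{-2}p^{-1/2}\,dp.$$

Since $\int|u'|\lesssim h^{-j}$ and $\int\ell^{-2}=2/h$, this integrates over $X$ to $O\{(\varepsilon/h)^j\}$. For $j\ge3$, that is $O\{(\varepsilon/h)^3\}$.

*The remainder.* It contributes $\varepsilon^3\int_{x_0}^1\int_0^1\Lambda(X-p^2)\,dp\,dX\lesssim(\varepsilon/h)^3$. This proves the first inequality.

For the second, use only the Taylor expansion of $H\psi(Y)$ from the proof of Lemma 2. Its terms of orders zero and one contribute $\psi(X)+O\{\varepsilon^2|\psi'(X)|\}$. The terms of order $j\ge2$ have the form (A.11), and the remainder is as above. The total error is $O\{(\varepsilon/h)^2\}$. ∎

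### A.4. Upper bounds in Theorem 2 and proof of Corollary 1

Assume that $h\le\min\{a-x_0,1-b\}$, $nh^2\ge\log n$, and $\varepsilon\le h^{1+\gamma}$ for a fixed $\gamma>0$. For large $n$ and small $\varepsilon_0$, the bandwidth (2.6) satisfies these conditions with $\gamma=\beta/3$. In Corollary 1, they hold for large $n$ with $\gamma=(1/\eta-2)/6$.

An observed profile is generated by $(B,R,p)$ with law $m^{-1}\mu(dB)\,dR\,dp$ on $\{|C|>0\}$. By (1.2), $m=m^\circ+O(\varepsilon)\asymp1$. Hence $Y^\circ=X-p^2$ has a bounded density.

Both corrections in (2.2) are $O\{\varepsilon^2\Lambda(Y^\circ)\}$, by (A.5) and Lemma 1(iii). With (A.1), this gives

$$|T\psi_x(C)-H\psi_x(Y^\circ)|\lesssim\varepsilon h^{-2}\ell(Y^\circ)^{-1/2},\qquad |H\psi_x(Y^\circ)|\lesssim\ell(Y^\circ)^{-3/2}.$$

Consequently, $|T\psi_x|\lesssim h^{-3/2}$, $E(T\psi_x)^2\lesssim h^{-2}$, and

$$E\{T\psi_x(C)-H\psi_x(Y^\circ)\}^2\lesssim\varepsilon^2h^{-4}\log(2/h)\lesssim\varepsilon h^{-3}. \tag{A.12}$$

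The map $T$ is linear and $h\,\partial_x\psi_x$ is again a test function. Thus $T\psi_x$ is Lipschitz in $x$ with constant $O(h^{-5/2})$. The same bounds hold for $H\psi_x(Y)$.

Let $\xi_x$ be any process with $|\xi_x|\lesssim h^{-3/2}$, Lipschitz constant $O(h^{-5/2})$ and $E\xi_x^2\le V$. Let $\bar\xi_x$ be the mean of $n$ independent copies. Bernstein's exponential inequality on a grid of mesh $n^{-2}$ shows that, with probability at least $1-1/n$,

$$\|\bar\xi-E\xi\|\lesssim\Big(\frac{V\log n}{n}\Big)^{1/2}+\frac{\log n}{nh^{3/2}}. \tag{A.13}$$

The cutoff $\chi$ is a test function at a fixed scale, so $T\chi$ is bounded. By Theorem 1, $m\,E\,T\chi(C_1)=1+O(\varepsilon^3)$. By (1a) and (2b), $\int\psi_xf=f(x)+O(h^\beta)$. Apply Theorem 1 and (A.13) to the numerator in (2.3), and Hoeffding's inequality to the denominator. Uniformly over $\mathcal P_\varepsilon$, with probability at least $1-2/n$,

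$$\|\hat f_n-f\|\lesssim h^\beta+\Big(\frac\varepsilon h\Big)^3+\Big(\frac{\log n}{nh^2}\Big)^{1/2}.$$

For $\tilde f_n$, the exponent $3$ becomes $2$. With the bandwidth (2.6), the right side is $O(h^\beta)$. A band whose half-width is a sufficiently large multiple of $h^\beta$ is therefore honest. This proves the upper bounds.

For Corollary 1, consider also the law $(m^\circ)^{-1}\mu(dB)\,dR\,dp$ on $\{p^2<X\}$. Under this law, $X-p^2$ has the density $g$. By (1.2), the two laws are at total variation distance $O(\varepsilon)$. Couple them so that they agree with probability $1-O(\varepsilon)$, independently for each observation. Take $C$ from the first law and $Y^\circ$ from the second, and put

$$\xi_x=m\,T\psi_x(C)-m^\circ H\psi_x(Y^\circ).$$

Theorem 1 gives $E\xi_x=O\{(\varepsilon/h)^3\}$. Also, $E\xi_x^2\lesssim\varepsilon h^{-3}$: use (A.12) on the event of agreement and $|\xi_x|\lesssim h^{-3/2}$ on its complement. The denominator in (2.3), multiplied by $m/n$, is $1+O_p(\varepsilon^3+n^{-1/2})$. Hence, by (A.13),

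$$\|\hat f_n-f_n^\circ\|=O_p\Big\{\Big(\frac\varepsilon h\Big)^3+\Big(\frac{\varepsilon\log n}{nh^3}\Big)^{1/2}+\frac{\log n}{nh^{3/2}}+n^{-1/2}\Big\}.$$

The first term is $o\{(nh^2\log n)^{-1/2}\}$ by assumption. So are the others, because $\varepsilon/h\le h^\gamma$ and $h=n^{-\eta}$. If $g$ is bounded away from zero on $[a,b]$, replacing $f_n^\circ$ with $\hat f_n$ thus changes (2.7) by $o_p(1)$. The argument for $\tilde f_n$ is the same, with the exponent $2$. ∎

### A.5. Lower bounds in Theorem 2

Let $f_0$ be the uniform density on $[x_0,1]$. Its Hölder norm is strictly less than $L$. Fix a smooth function $K_1\ge0$, not identically zero and supported in $[-1,1]$. Below, $c_0>0$ is a sufficiently small constant.

*The sampling term.* Here all particles are balls, so profiles and areas carry the same information. Let $h=(\log n/n)^{1/(2\beta+2)}$. Choose $N_n\asymp1/h$ points $x_j\in[a+h,b-h]$, at least $2h$ apart, and put

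$$f_j(x)=f_0(x)+c_0h^\beta K_1'\{(x-x_j)/h\}.$$

These densities satisfy (2b), and their mutual distances equal some $\rho\asymp c_0h^\beta$.

Let $G_j(y)=\int_0^\infty(f_j-f_0)(y+p^2)\,dp$. It vanishes for $y>b$, and the reflected form of (A.1) gives $|G_j(y)|\lesssim c_0h^{\beta+2}(h+|y-x_j|)^{-3/2}$. Hence $\int G_j^2\lesssim c_0^2h^{2\beta+2}$. By (1.1),

$$g_j-g_0=\frac{G_j-(m_j^\circ-m_0^\circ)g_0}{m_j^\circ},\qquad m_j^\circ-m_0^\circ=\int_0^1G_j.$$

As $g_0$ is bounded away from zero on $(0,b]$, the Kullback–Leibler divergence between the laws of the two samples is at most

$$n\int\frac{(g_j-g_0)^2}{g_0}\lesssim c_0^2\log n.$$

By Fano's inequality (Tsybakov (2009, Sec. 2.7)), for small $c_0$ and large $n$, no rule recovers $j$ with average probability above $1/4$. On the other hand, an honest band of expected width at most $w$ contains $f_j$, and no other candidate, with probability at least $1-\alpha-w/\rho$. Thus $w\ge\rho/4$.

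*Reduction for the terms in $\varepsilon$.* Let $\varepsilon>0$, $k\in\{2,3\}$, $h=\varepsilon^{k/(\beta+k)}$ and $x_*=(a+b)/2$. Put

$$Q(x)=c_0K_1\{(x-x_*)/h\}.$$

Both $h$ and $\varepsilon/h$ are small when $\varepsilon_0$ is small. We shall construct finite measures $\mu_1$ and $\mu_2$ on $\varepsilon$-spherical ellipsoids, with size densities $Q_1$ and $Q_2$, such that:

(a) $\int\langle\Phi\rangle_B\,d\mu_1=\int\langle\Phi\rangle_B\,d\mu_2$ for all bounded functions $\Phi$ of the area if $k=2$, and of the whole profile if $k=3$;

(b) $Q_1\le f_0$, and $d=Q_2-Q_1$ vanishes outside $[x_*-2h,x_*+2h]$;

(c) $\|d\|\asymp c_0h^\beta$ and $\|d^{(j)}\|\lesssim c_0h^{\beta-j}$ for each $j$.

Add balls with size density $f_0-Q_1$ to both measures, and normalize. The resulting populations have the size densities $f_0$ and $(f_0+d)/(1+\int d)$. They belong to $\mathcal P_\varepsilon$ for small $c_0$, and by (a) their data have the same law. Since $\int d=O(c_0h^{\beta+1})$, the two densities are at a distance of the order $h^\beta$. An honest band contains both with probability at least $1-2\alpha$. Its expected width is therefore $\gtrsim h^\beta=\varepsilon^{k\beta/(\beta+k)}$, as required.

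*Construction for areas.* Let $B_0$ be the ellipsoid with squared semi-axes $e^{\varepsilon/2},e^{-\varepsilon/4},e^{-\varepsilon/4}$. It has size one and is $\varepsilon$-spherical. Let $e^\xi$ be its support function in a uniform direction $u$. Then

$$\xi=\frac\varepsilon8(3u_1^2-1)+O(\varepsilon^2),$$

so $E\xi=O(\varepsilon^2)$ and $E\xi^2\asymp\varepsilon^2$.

The section of $\sqrt X\,B_0$ with normal $u$ at distance $p$ has $Y=Xe^{-\xi}-e^{-3\xi}p^2$. After $p$ is rescaled, these are the sections of a ball of size $Xe^{-\xi}$, counted with weight $e^{3\xi/2}$. Hence (a) holds if $\mu_1$ consists of dilates of $B_0$ with $Q_1=Q$, and $\mu_2$ consists of balls with

$$Q_2(x)=E\{e^{5\xi/2}Q(e^\xi x)\}.$$

Condition (b) is clear. Taylor's formula in $\xi$ gives $\|d^{(j)}\|\lesssim c_0\varepsilon^2h^{-2-j}$ and

$$d(x)=\tfrac12E\xi^2\,x^2Q''(x)+O\{c_0(\varepsilon^2/h+\varepsilon^3/h^3)\}.$$

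Since $(\varepsilon/h)^2=h^\beta$, (c) follows.

*Construction for whole profiles.* For a positive definite $3\times3$ matrix $S$, let $B_S=\{z:z^TSz\le1\}$. Its size is $X=(\det S)^{-1/3}$. Let $S_u$ be the restriction of the quadratic form to $u^\perp$. The support function of $B_S$ in direction $u$ is $(\det S_u/\det S)^{1/2}$. The section at a fraction $t$ of that distance is a translate of $\sqrt{1-t^2}\,(B_S\cap u^\perp)$, and this set depends only on $t$ and $S_u$. Consequently,

$$\langle\Phi\rangle_{B_S}=(\det S)^{-1/2}\,E\,\Psi(S_u) \tag{A.14}$$

for a locally bounded function $\Psi$ determined by $\Phi$.

Let $\mathcal D=\det(\partial_{ij})$, where $\partial_{ii}=\partial/\partial s_{ii}$ and $\partial_{ij}=\frac12\partial/\partial s_{ij}$ for $i\ne j$. For every smooth, compactly supported function $G$ on the positive definite cone, and every $u$,

$$\int\Psi(S_u)\,\mathcal DG(S)\,dS=0. \tag{A.15}$$

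Indeed, $\mathcal D$ and $dS$ are invariant under orthogonal conjugation, so we may take $u$ to be the third coordinate vector. Each term of $\mathcal D$ then contains a derivative in $s_{13}$, $s_{23}$ or $s_{33}$, and $S_u$ does not depend on these variables.

Define the signed measure

$$\Gamma(dS)=\varepsilon^3(\det S)^{1/2}\,\mathcal DG(S)\,dS,$$

and let $\mu_1$ and $\mu_2$ be its negative and positive parts. By (A.14) and (A.15), they satisfy (a).

To choose $G$, write $S=\Sigma/X$ with $\det\Sigma=1$. Then $dS=X^{-7}dX\,d\Sigma$, where $d\Sigma$ is a smooth positive measure on the five-dimensional surface $\det\Sigma=1$. Let $\zeta\ge0$ be a smooth function on symmetric matrices, positive at zero and supported where the Frobenius norm is at most $1/2$. Put

$$G(S)=\frac{X^{11/2}Q(X)}{Z_\varepsilon}\,\zeta\Big(\frac{\Sigma-{\rm Id}}{\varepsilon}\Big),\qquad Z_\varepsilon=\int\zeta\Big(\frac{\Sigma-{\rm Id}}{\varepsilon}\Big)d\Sigma\asymp\varepsilon^5.$$

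All ellipsoids in the support of $G$ are $\varepsilon$-spherical. As $\varepsilon\le h$, we have $|\mathcal DG|\lesssim c_0\varepsilon^{-8}$. For each $X$, the support has $d\Sigma$-measure $O(\varepsilon^5)$. The size density of $|\Gamma|$ is therefore $O(c_0)$ and vanishes outside $[x_*-h,x_*+h]$. This gives (b).

It remains to find $d$, the size density of $\Gamma$. The Cayley–Gårding identity (Gårding (1948); Caracciolo, Sokal and Sportiello (2013, Thm. 2.2)) states that

$$\mathcal D(\det S)^s=s(s+\tfrac12)(s+1)(\det S)^{s-1}.$$

For powers $\psi$, it yields

$$\mathcal D\{(\det S)^{1/2}\psi(X)\}=(\det S)^{-1/2}\mathcal L\psi(X),\qquad \mathcal L=\prod_{j=1}^3\Big(\frac j2-\frac x3\frac{d}{dx}\Big).$$

Both sides are linear in $\psi$ and depend only on its derivatives of order at most three at $X$. The formula therefore holds for all smooth $\psi$.

The measure $(\det S)^{-1/2}G(S)\,dS$ has the size density $Q$. Integration by parts now gives

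$$\int\psi(X)\,d\Gamma=-\varepsilon^3\int Q\,\mathcal L\psi.$$

Thus $d=-\varepsilon^3\mathcal L^*Q$, where the adjoint $\mathcal L^*$ is a third-order operator with polynomial coefficients and leading term $(x/3)^3d^3/dx^3$. Since $(\varepsilon/h)^3=h^\beta$, (c) follows. This completes the proof of Theorem 2. ∎

If $h$ is kept fixed in the last construction, the two populations still belong to $\mathcal P_\varepsilon$ for small $\varepsilon$, and $\int d=-\frac34\varepsilon^3\int Q$. Their profiles have the same law, while their values of $m$ differ by the factor $1+\int d$. This proves the optimality of the order $\varepsilon^3$ stated in Section 3.
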